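# ON THE IDENTIFICATION OF ADDITIVE INDEX MODELS FROM DISCRETE PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An additive index model is in general not point identified when its predictor takes only $N$ values. We study how much is lost. The number $M$ of ridge functions is fixed but arbitrary. They lie strictly inside a Hölder ball of order $s>1$ and satisfy nondegeneracy conditions of the kind needed with continuous predictors. On a fine grid in any fixed dimension $p\ge2$, the identified set has radius $N^{-s+o(1)}$ for almost all projection indices, so the exponent depends on neither $p$ nor $M$. On a full factorial design with a growing number of predictors, the same upper bound holds with probability tending to one, for randomly perturbed delocalized indices and ridge functions with nonperiodic derivatives. There the exponent is exact for all large $M$ ($M\ge9$ for binary predictors). On any evenly spread support in fixed dimension $p\ge3$, the radius is at most $N^{-s/2+o(1)}$ in probability, for random indices and nowhere polynomial ridge functions. Given $n$ observations drawn uniformly from either of the first two designs, with bounded conditional second moment, the indices can be estimated at the rate $(p/n)^{1/2}+N^{-s+\epsilon}$.

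*Key words and phrases:* Additive index model, Diophantine approximation, discrete predictors, partial identification, projection pursuit regression.

## 1. Introduction

The additive index model, or projection pursuit regression (Friedman and Stuetzle (1981)), writes the regression function of a response $y$ on a predictor $\mathbf x\in\mathbf R^p$ as
$$f(\mathbf x)=h_1(\alpha_1'\mathbf x)+\cdots+h_M(\alpha_M'\mathbf x).\tag{1.1}$$
The projection indices $\alpha_j$ are unit vectors, collected in a matrix $A$. The ridge functions $h_j$ are unknown and absorb the intercept. Answering a question of Horowitz (1998), Yuan (2011) showed that the values of $f$ on an open set determine the indices, provided that they are linearly independent, at most one ridge function is quadratic, and linear terms are suitably normalized. Linear independence can be dropped if no ridge function is a polynomial of low degree (Diaconis and Shahshahani (1984); Buhmann and Pinkus (1999)).

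The open set is often unavailable. Genotypes, test items and treatment indicators are discrete. Age and education, the predictors in Yuan's wage example, are recorded on a grid. On a finite support, any direction that separates the support points fits any regression function exactly (Bierens and Hartog (1988)). For this reason the theory of index models normally assumes at least one continuous predictor (Ichimura (1993); Horowitz and Härdle (1996)). Without one, bounds are known for monotone single index and binary choice models (Horowitz (1998); Komarova (2013); Khan, Komarova and Nekipelov (2026)). Šola, Shen and Bühlmann (2026) study a ridge model on a union of coordinate axes, but their predictors are still continuous. We know of no quantitative identification result for several ridge functions when every predictor is discrete.

We ask how far apart the indices of two models can be if the models agree at all $N$ support points and their ridge functions obey a smoothness bound of order $s$. Interpolation between support points suggests $N^{-s/p}$, which is useless for binary predictors. We show that for typical indices the answer is far smaller. Under the conditions of Section 2, it is $N^{-s+o(1)}$ on grids, at most $N^{-s+o(1)}$ on factorial designs, and at most $N^{-s/2+o(1)}$ on arbitrary evenly spread supports. None of these exponents involves $p$ or $M$. This is a counterpart, for identification, of the dimensionality reduction principle of Stone (1985).

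The difficulty lies in having several ridge functions. When $M=1$, points with nearly equal index values have nearly equal values of $f$, and the pigeonhole principle supplies such points at resolution about $1/N$. When $M\ge2$, such a pair says nothing, because the other terms move freely. Matching all $M$ indices at once divides the exponent by $M$, and Proposition 1 shows that a loss of this order is real when the link is not additive. Our proofs therefore use the whole support at once.

The main tool, Lemma 4, shows that a factorial design acts like a Gaussian design on sums of ridge functions up to frequency nearly $N$. At bounded frequencies this is in the spirit of Diaconis and Freedman (1984) and Hall and Li (1993). The fine structure of a single random projection of the cube is familiar from number partitioning (Borgs, Chayes and Pittel (2001)). To control pairs of projections in operator norm, we combine the trace method with two counting devices used for random sign matrices (Odlyzko (1988); Kahn, Komlós and Szemerédi (1995)).

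Section 2 states the identification results, and Section 3 applies them to estimation. The proofs of the theorems are in Section 4.

## 2. Identifiability

Fix $M\ge1$, $s>1$ and $L>0$. Let $C^s$ be the Hölder class with $\lceil s\rceil-1$ derivatives, and set
$$\|h\|_s=\sup_t e^{-|t|}\|h\|_{C^s[t-1,t+1]},\qquad \mathcal H=\{h:\|h\|_s\le L\}.$$
The weight serves only to admit polynomials. The class $\mathcal H$ is convex, and it is compact for the norm $\sup_te^{-2|t|}|h(t)|$. Convergence in $\mathcal H$ implies locally uniform convergence of the functions and their first derivatives. **We assume throughout that the true ridge functions are fixed and satisfy $\|h_j\|_s<L$.**

A *competitor* is any function $g(\mathbf x)=\sum_{j=1}^Mg_j(\beta_j'\mathbf x)$ with unit vectors $\beta_j$ and $g_j\in\mathcal H$. For $B=(\beta_1,\ldots,\beta_M)$, let $d(A,B)$ be the minimum of $\max_j\|\alpha_j-\beta_j\|$ over all orderings and sign changes of the $\beta_j$. If the support $\mathcal X$ has $N$ points, the radius of the identified set is
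$$R=\sup\{d(A,B): g\text{ is a competitor and }g=f\text{ on }\mathcal X\}.\tag{2.1}$$

In the first two theorems, the bound on $R$ comes from a stability inequality. Write $\|u\|_{\mathcal X}^2=N^{-1}\sum_{\mathbf x\in\mathcal X}u(\mathbf x)^2$, and put $\tilde f(\mathbf x)=\sum_j\tilde h_j(\alpha_j'\mathbf x)$ for $\tilde h\in\mathcal H^M$. The inequality is
$$d(A,B)\le C\left(\|g-\tilde f\|_{\mathcal X}+N^{-s+\epsilon}\right)\quad\text{for all competitors }g\text{ and all }\tilde h\in\mathcal U.\tag{2.2}$$
Here $C$ is a constant and $\mathcal U$ is a neighborhood of $h=(h_1,\ldots,h_M)$ in $\mathcal H^M$, neither depending on $N$. Taking $\tilde h=h$ gives $R\le CN^{-s+\epsilon}$.

For an open convex set $Q$, we use one of two nondegeneracy conditions.

(I) The indices are linearly independent, no $h_j$ is affine on the interval $\alpha_j'Q$, and at most one is quadratic there.

(II) No two indices are parallel, and no $h_j$ is a polynomial of degree at most $2M-2$ on $\alpha_j'Q$.

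The first is Yuan's condition without a linear term. The second allows $M>p$.

Call $\alpha$ *Diophantine* if for every $\tau>1/(p-1)$ there is $c>0$ such that
$$\operatorname{dist}(k,\mathbf R\alpha)\ge c\|k\|^{-\tau}\quad\text{for all }k\in\mathbf Z^p\setminus\mathbf R\alpha.\tag{2.3}$$
Rational directions are Diophantine. By the Borel–Cantelli lemma, so are almost all directions.

**Theorem 1.** *Let $p\ge2$ and $A$ be fixed, let $Q\subset\mathbf R^p$ be bounded, open and convex, and let $\mathcal X=Q\cap m^{-1}\mathbf Z^p$. Assume* (I) *or* (II)*, and let $\epsilon>0$.*

(a) *If all the indices are Diophantine, then* (2.2) *holds for all large $m$.*

(b) *If $\alpha_1$ lies outside a certain null set, then $R\ge N^{-s-\epsilon}$ for all large $m$.*

*Thus $R=N^{-s+o(1)}$ unless $A$ lies in a null set that does not depend on the ridge functions.*

We next let the number of predictors grow while each has only a few levels. Let $S$ be a fixed set of $q\ge2$ real numbers, scaled so that the uniform distribution on $S$ has mean zero and variance one. Typical indices are described by a random perturbation:
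$$\alpha_j=\frac{a_j}{\|a_j\|},\qquad a_j\sim N\left(a_j^0,\frac{\sigma^2}{p}I_p\right)\text{ independently},\qquad\|a_j^0\|\le1,\quad\|a_j^0\|_\infty\le p^{-\kappa}.\tag{2.4}$$
The constants $\sigma>0$ and $0<\kappa<1/2$ are fixed, and the vectors $a_j^0$ are otherwise arbitrary. Taking $a_j^0=0$ gives uniformly distributed indices.

**Theorem 2.** *Let $\mathcal X=S^p$, so that $N=q^p$, and let the indices follow* (2.4)*. Assume that no derivative $h_j'$ is constant or periodic, and that at most one $h_j$ is quadratic. For fixed $\epsilon,r>0$, the following hold with probability tending to one as $p\to\infty$.*

(a) *Inequality* (2.2) *holds. For a suitable ordering and choice of signs, its right side also bounds $\inf_c\|g_j-\tilde h_j-c\|_{L^2[-r,r]}$ for every $j$.*

(b) *$R\ge N^{-s(1+1/M)-\epsilon}$. If $M\ge3\lceil q^2\log q\rceil$, then $R\ge N^{-s-\epsilon}$.*

For binary predictors and any $M\ge9$, the radius is therefore $2^{-sp+o(p)}$. For small $M$ we do not determine the exact exponent, but only place it between $s$ and $s(1+1/M)$.

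Freedom from the curse of dimensionality does not require a product structure. Call sets $\mathcal X\subset Q$ *evenly spread* if, for fixed constants $c,C>0$, their points are at least $cN^{-1/p}$ apart and every point of $Q$ is within $CN^{-1/p}$ of $\mathcal X$.

**Theorem 3.** *Let $p\ge3$ be fixed, and let $\mathcal X$ be evenly spread in a bounded open convex set $Q$. Let the indices be independent and uniform on the sphere. Assume that no $h_j$ is a polynomial of degree at most $2M-2$ on any interval. Then for every $\epsilon>0$, with probability tending to one as $N\to\infty$,*
$$N^{-s(1+1/M)-\epsilon}\le R\le N^{-s/2+\epsilon}.$$

We do not know whether $s/2$ can be replaced by $s$ for all such supports.

The restrictions on the ridge functions cannot simply be dropped. Some bound on the competitors is needed, by the observation of Bierens and Hartog. Two quadratic terms are confounded even on an open set (Yuan (2011), Proposition 1). Periodicity, which Ichimura (1993) also excludes, is a real obstruction in Theorem 2. On $\{-1,1\}^p$ we have $\cos(\alpha'\mathbf x)=-\cos(\alpha'\mathbf x+\pi x_1)$, so a distant index fits exactly when $L$ is large.

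Additivity is what makes the exponent independent of $M$. In the dimension reduction model $f(\mathbf x)=H(A'\mathbf x)$, even the span of the indices is determined with exponent at most $2s/M$.

**Proposition 1.** *In the setting of Theorem 2, the following holds with probability tending to one. For every $B$ with $\max_j\|\beta_j-\alpha_j\|\le N^{-2s/M-\epsilon}$, there is a function $G$ with $\|G\|_{C^s(\mathbf R^M)}=o(1)$ such that $f(\mathbf x)=\sum_jh_j(\beta_j'\mathbf x)+G(B'\mathbf x)$ on $\mathcal X$.*

**Proof.** Let $\delta=N^{-2/M-\epsilon/(2s)}$. For distinct support points, the variables $a_j'(\mathbf x-\tilde{\mathbf x})$ are independent normals with variance at least $c/p$. The probability that all $M$ of them lie in $[-\delta,\delta]$ for some pair is at most $N^2(C\delta\sqrt p)^M\to0$. Hence, with probability tending to one, the points $B'\mathbf x$ are $c\delta$-separated. The residuals $f(\mathbf x)-\sum_jh_j(\beta_j'\mathbf x)$ are bounded by $N^{-2s/M-\epsilon}e^{C\sqrt p}=o(\delta^s)$. Interpolate them by disjoint smooth bumps of radius $c\delta/3$. ∎

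## 3. Application

The identified set matters for estimation only when the sampling error is as small as its radius. Suppose that $(\mathbf x_i,y_i)$, $i=1,\ldots,n$, are independent copies of $(\mathbf x,y)$, where $\mathbf x$ is uniform on $\mathcal X$, $E(y|\mathbf x)=f(\mathbf x)$, and $E(y^2|\mathbf x)\le\bar\sigma^2$ for a known constant $\bar\sigma$.

For fixed indices the model is convex. This allows an estimator built from pairwise tests, as in Birgé (2006).

1. Let $t=(p/n)^{1/2}$. Take a maximal $t$-separated set of index matrices for the distance $\max_j\|\beta_j-\tilde\beta_j\|$. Cover $\mathcal H^M$ by finitely many closed balls of a fixed radius $\lambda$.
2. A *candidate* consists of one of these matrices and one of these balls. It defines a compact convex set of functions on $\mathcal X$.
3. If the sets of two candidates are at distance $D>0$, take $\phi$ with $\|\phi\|_{\mathcal X}=1$ that separates them with a gap $D$. Estimate $E\{y\phi(\mathbf x)\}$ by the median of the sample means over disjoint blocks of size $\lceil128\bar\sigma^2/D^2\rceil$. The candidate on whose side of the midpoint of the gap the estimate falls beats the other. If $D=0$, or the block size exceeds $n$, or there is a tie, choose the winner arbitrarily.
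4. The score of a candidate is the largest $d$-distance from its matrix to that of a candidate that beats it, or zero if there is none. Let $\hat A$ be the matrix of a candidate with the smallest score.

**Theorem 4.** *Under this sampling scheme and the assumptions of Theorem* 1(a) *or Theorem* 2*, if $\lambda$ is a sufficiently small constant, then as $n,N\to\infty$,*
$$d(\hat A,A)=O_P\left\{(p/n)^{1/2}+N^{-s+\epsilon}\right\}.$$

The parametric rate is thus available without any continuous predictor as long as $n\le N^{2s-2\epsilon}$. The estimator shows what the data permit, and is not meant to be computationally efficient.

Yuan (2011) proposed to check additivity by fitting (1.1) with $M=p$ and comparing the fitted indices with the coordinate axes. The axes are Diophantine, so Theorem 4 applies on a grid to additive models satisfying (I). For them $d(\hat A,I_p)\to0$ in probability. For any fixed model covered by the theorem whose indices are not the axes, the limit is positive. A check of this kind therefore remains meaningful for predictors recorded on a grid.

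## 4. Proof

### 4.1. Auxiliary lemmas

Below, $C$ and $c$ are positive constants that do not depend on $N$ or $n$. We may assume that $\epsilon$ is small. A real function $v\in L^2(\mathbf R)$ is *$\Omega$-band-limited* if its Fourier transform $\hat v$ vanishes outside $[-\Omega,\Omega]$. We use three standard facts.

(F1) If $u$ is supported in a fixed interval and $\Omega\ge1$, there is an $\Omega$-band-limited $v$ with $\|u-v\|_\infty\le C\Omega^{-s}\|u\|_s$ and $\|v\|_2+\|\hat v\|_\infty\le C\|u\|_2$. To obtain it, convolve $u$ with $\Omega K(\Omega\,\cdot)$, where $\hat K$ is smooth, even, supported in $[-1,1]$, and equal to one near zero.

(F2) An affine subspace of $\mathbf R^k$ of dimension $d$ contains at most $q^d$ points of $S^k$, because $d$ coordinates determine the rest (Odlyzko (1988)).

(F3) Suppose that each of $\nu$ independent variables falls in any interval of length $a$ with probability at most $1/2$. Then their sum does so with probability at most $C_0\nu^{-1/2}$, where $C_0$ is an absolute constant (Rogozin (1961)).

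Borrowing a word from tomography, call $\phi\in C_c^\infty(Q)$ a *ghost* if $\hat\phi$ vanishes on every line $\mathbf R\alpha_j$. Equivalently, $\phi$ is orthogonal to all locally integrable ridge functions with these indices. If $\psi\in C_c^\infty(Q)$ and each $\alpha_j$ is orthogonal to one of $v_1,\ldots,v_k$, then $\partial_{v_1}\cdots\partial_{v_k}\psi$ is a ghost.

Part (a) of the first lemma is essentially the known result for continuous predictors. We include its proof because our competitors are unrestricted.

**Lemma 1.** *Assume* (I) *or* (II) *on an open convex set $Q$. Suppose that $\sum_{j=1}^Mg_j(\beta_j'\mathbf x)=f(\mathbf x)$ on $Q$, where the $g_j$ are $C^1$ and no vector need have unit length.*

(a) *After reordering, each $\beta_j$ is a nonzero multiple of $\alpha_j$.*

(b) *Suppose that $\beta_j=\alpha_j$ for all $j$. If $F(\mathbf x)=\sum_jg_j'(\alpha_j'\mathbf x)\Delta_j'\mathbf x$ is orthogonal to every ghost, then each $\Delta_j$ is a multiple of $\alpha_j$.*

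**Proof.** Derivatives are taken in the sense of distributions.

Assume (I), and choose $v_j$ with $v_j'\alpha_k=1\{j=k\}$. The distributions $h_j''(\alpha_j'\mathbf x)$ are linearly independent. Indeed, applying the $\partial_{v_j}$ to a linear relation shows that only a quadratic $h_j$ can take part. There is at most one, and its second derivative is not zero.

Comparing Hessians now shows that the $M$-dimensional span of the $\alpha_j\alpha_j'$ is contained in the span of the $\beta_j\beta_j'$. The two spans are therefore equal. Every matrix of rank one in the first is a multiple of some $\alpha_j\alpha_j'$, which gives (a).

In (b), comparing gradients gives $g_j'=h_j'$ on $\alpha_j'Q$. If $v$ is orthogonal to all the indices, then $0=\partial_{v_j}\partial_vF=(v'\Delta_j)h_j''(\alpha_j'\mathbf x)$. Hence $\Delta_j=\sum_k\Gamma_{jk}\alpha_k$ for some numbers $\Gamma_{jk}$. For $j\ne k$,
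$$0=\partial_{v_j}\partial_{v_k}F=\Gamma_{jk}h_j''(\alpha_j'\mathbf x)+\Gamma_{kj}h_k''(\alpha_k'\mathbf x),$$
so $\Gamma_{jk}=0$.

Now assume (II). If $\alpha_j$ is not a multiple of any $\beta_k$, each of the other $2M-1$ terms can be removed by a derivative in a direction not orthogonal to $\alpha_j$. This gives $h_j^{(2M-1)}=0$, which is excluded. Hence (a) holds.

In (b), the same argument gives $(g_j-h_j)^{(M-1)}=0$ on $\alpha_j'Q$, so $g_j^{(2M-1)}\ne0$ there. Fix $j$. Take any $v\perp\alpha_j$ and, for $k\ne j$, take $v_k\perp\alpha_k$ with $v_k'\alpha_j=1$. Then
$$0=\partial_v\prod_{k\ne j}\partial_{v_k}^2F=(v'\Delta_j)\,g_j^{(2M-1)}(\alpha_j'\mathbf x),$$
so $v'\Delta_j=0$. ∎

The second lemma gives all the lower bounds. For $0<\delta\le N^{-1}$, join distinct points $\mathbf x,\tilde{\mathbf x}\in\mathcal X$ by an edge of color $j$ if $|\alpha_j'(\mathbf x-\tilde{\mathbf x})|\le\delta$. A *core* is a nonempty set in which every point has a neighbor of every color within the set.

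**Lemma 2.** *In any of the three designs, suppose that the vectors $\pm\alpha_j$ are separated by a positive constant, and that one of the following holds.*

(i) *Every point has a color in which it has no neighbor.*

(ii) *There is no core, and the connected components have bounded size.*

*Then $R\ge\delta^sN^{-\epsilon}$ for every fixed $\epsilon>0$ and all large $N$.*

**Proof.** Take unit vectors $\beta_j$ with $\max_j\|\beta_j-\alpha_j\|=\delta^sN^{-\epsilon}$. For large $N$ this number is $d(A,B)$. We have $\|\mathbf x\|\le C\sqrt p$ on $\mathcal X$ and $e^{C\sqrt p}=N^{o(1)}$. Hence the residual $f(\mathbf x)-\sum_jh_j(\beta_j'\mathbf x)$ is $o(\delta^s)$ uniformly on $\mathcal X$. Also, distinct points not joined in color $j$ satisfy $|\beta_j'(\mathbf x-\tilde{\mathbf x})|>\delta/2$.

Under (i), let $j(\mathbf x)$ be a color in which $\mathbf x$ has no neighbor. Under (ii), remove the points one at a time, so that each $\mathbf x$ has a color $j(\mathbf x)$ in which it has no neighbor among the remaining points.

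For each $\mathbf x$, add to $h_{j(\mathbf x)}$ a multiple of a smooth bump of height one and radius $\delta/4$, centered at $\beta_{j(\mathbf x)}'\mathbf x$. We choose the multiples to reproduce the residual. Under (i) this linear system is diagonal. Under (ii) it splits into triangular blocks of bounded size, with unit diagonal and bounded entries. In both cases the multiples are $o(\delta^s)$, and the bumps have bounded overlap. The added functions therefore have $\|\cdot\|_s$-norm $o(1)$, and the new ridge functions belong to $\mathcal H$. ∎

The last two lemmas concern the factorial design, where $N=q^p$.

**Lemma 3.** *Let $0<\gamma<1$, and fix an integer $\nu$ with $C_0\nu^{-1/2}\le q^{-3-4/\gamma}$. Let $z$ be uniform on $S^{2\nu}$. Let $\ell_z$ be linear maps from a Euclidean space $H$ of dimension at most $2\nu$ to $\mathbf R$ or $\mathbf R^2$, not depending on $p$, such that*
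$$P(W\subset\ker\ell_z)\le q^{1-\dim W}\quad\text{for every subspace }W\subset H.\tag{4.1}$$
*Put $b(\theta)=P(\|\ell_z\theta\|\le p)$ and $\Theta=\{\theta:\|\theta\|\le4\nu N^{1-\gamma},\ b(\theta)\le C_0\nu^{-1/2}\}$. Then for fixed $c>0$ and all large $p$,*
$$\int_\Theta\{b(\theta)+e^{-cp}\}^p\,d\theta\le N^{-2}.$$

**Proof.** Partition $\Theta$ according to the set $\mathcal Z=\{z:\|\ell_z\theta\|\le p\}$. The number of parts is bounded. For one nonempty part, let $W=\bigcap_{z\in\mathcal Z}\ker\ell_z$ and $d=\dim W$.

The function $\max_{z\in\mathcal Z}\|\ell_z\theta\|$ is a norm on $W^\perp$. The part therefore lies within $Cp$ of $W$, and its volume is at most $Cp^{2\nu}N^{(1-\gamma)d}$. On it, $b(\theta)=P(\mathcal Z)\le\min(q^{1-d},q^{-3-4/\gamma})$. Its contribution is thus at most
$$Cp^{2\nu}N^{(1-\gamma)d}\min(N^{1-d},N^{-3-4/\gamma})\le Cp^{2\nu}N^{-3}.$$
Here we use the first term of the minimum if $d\ge4/\gamma$, and the second otherwise. ∎

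Let $X$ be uniform on $S^p$ and $Z\sim N(0,I_p)$. We write $E$ for expectation with the indices held fixed, and $\mathbb E$ for expectation over (2.4). Let $A_*=(a_1,\ldots,a_M)$. Let $\mathcal E$ be the event that all entries of $A_*$ are at most $2p^{-\kappa}$ in absolute value and all eigenvalues of $A_*'A_*$ lie in $[\sigma^2/2,M+2\sigma^2]$. Its probability tends to one.

**Lemma 4.** *Let $\Omega=N^{1-\gamma}$ with $0<\gamma<1$, and fix $\psi_1,\ldots,\psi_{2M}\in C_c(\mathbf R^M)$. Consider all functions*
$$F(\mathbf x)=\sum_{j=1}^M\left\{\psi_j(A'\mathbf x)v_j(\alpha_j'\mathbf x)+\psi_{M+j}(A'\mathbf x)\Delta_j'\mathbf x\right\}$$
*with $\Omega$-band-limited $v_j$ and $\sum_j(\|v_j\|_2+\|\Delta_j\|)\le1$. Under* (2.4)*, $\sup_F|EF(X)^2-EF(Z)^2|\to0$ in probability.*

**Proof.** *Step 1: reduction to characteristic functions.* On $\mathcal E$ the norms $\|a_j\|$ are bounded above and below. After decreasing $\gamma$, we may therefore replace $A$ by $A_*$, provided that we let the weights $\psi_j$ range over a compact subset of $C_0(\mathbf R^M)$.

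For $\omega\in\mathbf R^M$, let $\Phi(\omega)=Ee^{i\omega'A_*'X}$ and
$$D_l(\omega)=E\left(X^{\otimes l}e^{i\omega'A_*'X}\right)-E\left(Z^{\otimes l}e^{i\omega'A_*'Z}\right),\qquad l=0,1,2.$$
Let $e_1,\ldots,e_M$ be the standard basis. For $\xi\in\mathbf R^M$, let $T_{jk}(\xi)$ be the operator norm on $L^2[-\Omega,\Omega]$ of the kernel $(u,w)\mapsto D_0(\xi+ue_j+we_k)$. Also put
$$T_j(\xi)^2=\int_{-\Omega}^{\Omega}\|D_1(\xi+ue_j)\|^2du,\qquad T(\xi)=\|D_2(\xi)\|_{\rm op}.$$
We show below that
$$\mathbb E\left[1_{\mathcal E}\{T_{jk}(\xi)+T_j(\xi)+T(\xi)\}\right]\to0\quad\text{uniformly for bounded }\xi.\tag{4.2}$$

This suffices. Each term in the expansion of $F^2$ has a weight $\psi$ that is a product of two of the given weights. If $\hat\psi\in C_c^\infty$, Fourier inversion bounds the difference of its two expectations by $C\int|\hat\psi|(T_{jk}+T_j+T)$, which tends to zero in probability. Next, $T_{jj}(0)\le1$ implies $Ev_j(a_j'X)^2\le C\|v_j\|_2^2$, and always $E(\Delta_j'X)^2=\|\Delta_j\|^2$. The same bounds hold for $Z$. Each term is therefore Lipschitz in $\psi$ for the supremum norm. A compact subset of $C_0$ can be approximated to any accuracy by finitely many $\psi$ with $\hat\psi\in C_c^\infty$, and the lemma follows.

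*Step 2: pointwise bounds.* Near zero, the characteristic function of $X_1$ is $e^{\Lambda(t)}$, where $\Lambda(t)+t^2/2$ is analytic and vanishes to third order. Up to powers of $i$, the $D_l(\omega)$ are the value, gradient and Hessian of $\exp\{\sum_i\Lambda(\theta_i)\}-\exp(-\|\theta\|^2/2)$ at $\theta=A_*\omega$. Hence, on $\mathcal E$ and for large $p$,
$$|D_0|+\|D_1\|+\|D_2\|_{\rm op}\le C\|\theta\|_\infty(1+\|\theta\|)^4\le p^{-\kappa/2}\qquad\text{if }\|\omega\|\le\log p.\tag{4.3}$$
This proves (4.2) for $T$.

For larger frequencies, represent each factor $\Phi$ by its own copy of $X$ and integrate over $A_*$ first. With $z_1,\ldots,z_k$ independent and uniform on $S$, this gives
$$\Big|\mathbb E\prod_{l=1}^k\Phi(\omega_l)\Big|\le\Big[E\exp\Big(-\frac{\sigma^2}{2p}\Big\|\sum_{l=1}^kz_l\omega_l\Big\|^2\Big)\Big]^p.\tag{4.4}$$
Since $\overline{\Phi(\omega)}=\Phi(-\omega)$, it follows that
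$$\mathbb E|\Phi(\omega)|^2\le\Big\{\frac1q+\Big(1-\frac1q\Big)e^{-c\|\omega\|^2/p}\Big\}^p\le\begin{cases}e^{-c\log^2p},&\|\omega\|\ge\log p,\\2/N,&\|\omega\|\ge p.\end{cases}\tag{4.5}$$
The inner product of two copies of $X$ is at most $Cp$ in absolute value. Hence $\mathbb E\|E(Xe^{i\omega'A_*'X})\|^2$ obeys the same bound multiplied by $Cp$. On $\mathcal E$, the Gaussian terms in $D_0$ and $D_1$ are at most $Ce^{-c\|\omega\|^2}$. Consequently
$$\mathbb E(1_{\mathcal E}T_j^2)\le C\left(p^{-\kappa}\log p+p^2e^{-c\log^2p}+p\,\Omega/N\right)\to0.$$

*Step 3: two different indices.* Let $j\ne k$. By (4.3) and (4.5), the part of the kernel on $|u|,|w|\le p^2$ has Hilbert–Schmidt norm tending to zero in mean on $\mathcal E$. So does the Gaussian term outside this square.

The rest of the domain is the union of two product sets. By symmetry it is enough to bound the operator $K$ with kernel $\Phi(\xi+ue_j+we_k)$, where $p^2<|u|\le\Omega$ and $w$ ranges over a subinterval of $[-\Omega,\Omega]$. With $\nu$ as in Lemma 3 and $u_{\nu+1}=u_1$,
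$$\|K\|_{\rm op}^{2\nu}\le\operatorname{tr}(KK^*)^\nu=\int\prod_{l=1}^\nu\Phi(\xi+u_le_j+w_le_k)\,\Phi(-\xi-u_{l+1}e_j-w_le_k)\,du\,dw.$$
Apply (4.4), with levels $z_l$ and $\tilde z_l$ for the two factors. Up to bounded terms coming from $\xi$, coordinates $j$ and $k$ of the sum in (4.4) are
$$\ell_z(u,w)=\Big(\sum_l(z_lu_l-\tilde z_lu_{l+1}),\ \sum_l(z_l-\tilde z_l)w_l\Big).$$
The expectation of the integrand is therefore at most $\{b(u,w)+e^{-cp}\}^p$ in absolute value.

We check the conditions of Lemma 3. Since $|u_l|>p^2$, fact (F3), applied conditionally on $\tilde z$, gives $b(u,w)\le C_0\nu^{-1/2}$. The two components of $\ell_z$ add up to
$$\sum_l\{z_l(u_l+w_l)-\tilde z_l(u_{l+1}+w_l)\}.$$
The map from $(u,w)$ to the $2\nu$ coefficients in this expression has a one-dimensional kernel. Thus $W\subset\ker\ell_z$ imposes at least $\dim W-1$ independent linear equations on $(z,\tilde z)$, and (F2) gives (4.1). Lemma 3 yields $\mathbb E\|K\|_{\rm op}^{2\nu}\le N^{-2}$.

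*Step 4: a single index.* For $j=k$ the kernel is a function of $u+w\in[-2\Omega,2\Omega]$. The operator norm is at most the supremum of the Fourier transform of this function, and so at most its $L^1$ norm. By (4.3) and (4.5), the $L^1$ bound disposes of the part on $[-p^2,p^2]$ and of the remaining Gaussian term.

What is left is $J(u)=\Phi(\xi+ue_j)1\{p^2<|u|\le2\Omega\}$. Its $\nu$-fold convolution satisfies
$$\|\hat J\|_\infty^{2\nu}\le\|J^{*\nu}\|_1^2\le4\nu\Omega\|J^{*\nu}\|_2^2=C\Omega\int_H\prod_{l\le\nu}J(u_l)\prod_{l>\nu}\overline{J(-u_l)},$$
where $H=\{u\in\mathbf R^{2\nu}:\sum_lu_l=0\}$. Apply (4.4) and Lemma 3 with $\ell_zu=\sum_lz_lu_l$. The conditions again follow from (F2) and (F3). We obtain $\mathbb E\|\hat J\|_\infty^{2\nu}\le C\Omega N^{-2}\to0$, which completes the proof of (4.2). ∎

### 4.2. Proof of Theorem 1

We first show that a ghost remains nearly orthogonal to ridge functions on the grid. For a fixed ghost $\phi$, uniformly over $\|\eta\|_s\le2L$,
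$$m^{-p}\sum_{\mathbf x\in\mathcal X}\phi(\mathbf x)\eta(\alpha_j'\mathbf x)=O(N^{-s+\epsilon}).\tag{4.6}$$

Let $\gamma=\epsilon/s$ and $\Omega=m^{p(1-\gamma)}$, and note that $N\asymp m^p$. Poisson summation gives
$$m^{-p}\sum_{\mathbf x\in\mathcal X}\phi(\mathbf x)e^{iu\alpha_j'\mathbf x}=\sum_{k\in\mathbf Z^p}\hat\phi(2\pi mk-u\alpha_j).$$
Let $|u|\le\Omega$. The terms with $k\in\mathbf R\alpha_j$ vanish. For the other $k$ with $\|k\|\le\Omega/m$, (2.3) shows that the argument of $\hat\phi$ has norm at least $cm^{1-\tau(p-1-p\gamma)}$. This is a positive power of $m$ when $\tau$ is close to $1/(p-1)$. For $\|k\|>\Omega/m$, the norm is at least $m\|k\|$.

Since $\hat\phi$ decreases rapidly, the sum is smaller than any power of $1/m$, uniformly in $|u|\le\Omega$. Cut $\eta$ off smoothly outside an interval containing $\alpha_j'Q$ and apply (F1). This proves (4.6).

Suppose that (a) fails. Then along a sequence $m\to\infty$ there are $\tilde h\to h$ and competitors $g$ with
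$$\|g-\tilde f\|_{\mathcal X}+N^{-s+\epsilon}=o\{d(A,B)\}.$$
Pass to a subsequence on which $B$ converges and $g_j\to g_j^\infty$. The limiting competitor equals $f$ on $Q$. By Lemma 1(a), after reordering and changing signs, $\Delta_j=\beta_j-\alpha_j\to0$.

Let $\rho=\sum_j\|\Delta_j\|$. We may assume that $\Delta_j/\rho\to\Delta_j^*$, and these limits are not all zero. Since $\alpha_j'\Delta_j=-\|\Delta_j\|^2/2$, we have $\Delta_j^*\perp\alpha_j$. Uniformly on $Q$,
$$g(\mathbf x)-\tilde f(\mathbf x)=\sum_j(g_j-\tilde h_j)(\alpha_j'\mathbf x)+\sum_j(g_j^\infty)'(\alpha_j'\mathbf x)\Delta_j'\mathbf x+o(\rho).\tag{4.7}$$
Multiply by $m^{-p}\phi(\mathbf x)/\rho$, sum over $\mathcal X$, and use (4.6). In the limit, $\sum_j(g_j^\infty)'(\alpha_j'\mathbf x)\Delta_j^{*\prime}\mathbf x$ is orthogonal to every ghost. Lemma 1(b) then gives $\Delta_j^*=0$ for all $j$, a contradiction.

For (b), the Borel–Cantelli lemma shows that for almost every $\alpha_1$ and every $\gamma>0$, there is $c>0$ with $|\alpha_1'k|\ge c\|k\|^{1-p-\gamma}$ for all nonzero $k\in\mathbf Z^p$. With $\delta=N^{-1-\gamma}$ and $m$ large, there is then no edge of color one. Apply Lemma 2(i) with $\gamma$ small. ∎

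### 4.3. Proof of Theorem 2

**Upper bound.** Enlarge $r$ so that $\sum_jh_j(y_j)$ satisfies (I) on $(-r,r)^M$. Take $\chi,\tilde\chi\in C_c^\infty(\mathbf R)$ with $\chi=1$ on $[-r,r]$ and $\tilde\chi=1$ on the support of $\chi$. For $y\in\mathbf R^M$, put
$$w(y)=\prod_l\chi(y_l),\qquad\psi_j(y)=\tilde\chi(y_j)\prod_{l\ne j}\chi(y_l),\qquad\psi_{M+j}(y)=w(y)h_j'(y_j).$$
Let $\Omega=N^{1-\epsilon/s}$. By Lemma 4, there are events $\mathcal E_p\subset\mathcal E$, with probability tending to one, on which the supremum in that lemma is bounded by a deterministic sequence tending to zero.

We claim that (a) holds on $\mathcal E_p$ for large $p$. Otherwise, along a sequence $p\to\infty$, there are indices in $\mathcal E_p$, functions $\tilde h\to h$ and competitors $g$ such that
$$\|g-\tilde f\|_{\mathcal X}+\Omega^{-s}=o\Big(\sum_j\Big\{\|\beta_j-\alpha_j\|+\inf_c\|g_j-\tilde h_j-c\|_{L^2[-r,r]}\Big\}\Big)\tag{4.8}$$
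for every ordering and choice of signs. The sum is bounded, so $\|g-\tilde f\|_{\mathcal X}\to0$. We may assume that $g_j\to g_j^\infty$.

*Step 1: the competitor converges to the true model.* Let $I$ be the set of rows of $B$ with an entry exceeding $p^{-\kappa/2}$ in absolute value. Then $|I|\le Mp^\kappa$, so these coordinates contribute $O(p^{-\kappa})$ to the variance of $A'X$.

Split $B'X$ into the contributions from outside and inside $I$. By the Lindeberg theorem, along a subsequence, $A'X$ and these two contributions converge jointly in law to $(U,V,W)$. Here $(U,V)$ is centered Gaussian, $U$ is nonsingular, and $W$ is independent of $(U,V)$. First and second moments also converge, because fourth moments are bounded. In the limit,
$$\sum_jh_j(U_j)=\sum_jg_j^\infty(V_j+W_j)\quad\text{almost surely}.$$

By continuity, this identity holds on the whole linear space supporting $(U,V)$, with $W$ replaced by any point $\zeta$ of its support. Lemma 1(a), applied on that space, gives $V_j=c_jU_j$ with $c_j\ne0$, after reordering. Differentiating in $U_j$, we get
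$$h_j'(t)=c_j(g_j^\infty)'(c_jt+\zeta_j)\quad\text{for all }t.$$
Two different values of $\zeta_j$ would make $h_j'$ periodic. Hence $W$ is constant, and it is zero because its mean is zero. Comparing variances gives $|c_j|=1$. After changing signs, $\Delta_j=\beta_j-\alpha_j$ satisfies $\|\Delta_j\|^2=E(\Delta_j'X)^2\to0$, and $g_j'\to h_j'$ locally uniformly.

*Step 2: transfer to the Gaussian design.* Add to the functions $g_j-\tilde h_j$ constants with sum zero, chosen so that the resulting functions $\eta_j$ all have the same value of $\int\chi^2\eta_j$. These constants are bounded. Put $\rho=\sum_j(\|\Delta_j\|+\|\chi\eta_j\|_2)$. The left side of (4.8) is $o(\rho)$. Define
$$F_0(\mathbf x)=w(A'\mathbf x)\sum_j\{\eta_j(\alpha_j'\mathbf x)+h_j'(\alpha_j'\mathbf x)\Delta_j'\mathbf x\}.$$

Where $w(A'\mathbf x)\ne0$, the remainder in the first-order expansion of $g_j(\beta_j'\mathbf x)$ about $\alpha_j'\mathbf x$ is at most $Ce^{|\Delta_j'\mathbf x|}|\Delta_j'\mathbf x|^{\min(s,2)}$. Since $X$ is sub-Gaussian and $g_j'\to h_j'$,
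$$\|F_0-w(A'\cdot)(g-\tilde f)\|_{\mathcal X}=o(\rho).$$
Hence $EF_0(X)^2=o(\rho^2)$.

By (F1), replacing each $\chi\eta_j$ by an $\Omega$-band-limited $v_j$ changes $F_0$ uniformly by $O(\Omega^{-s})=o(\rho)$. The result has the form required in Lemma 4, with $\sum_j(\|v_j\|_2+\|\Delta_j\|)\le C\rho$. It follows that $EF_0(Z)^2=o(\rho^2)$.

*Step 3: the Gaussian design.* Write $\Delta_j=\sum_k\Gamma_{jk}\alpha_k+\Delta_j^\perp$, with $\Delta_j^\perp$ orthogonal to all the indices. Condition on $A'Z$, whose density is bounded below on the support of $w$. This gives
$$\int w^2\Big\{\sum_j\eta_j(y_j)+\sum_{j,k}\Gamma_{jk}h_j'(y_j)y_k\Big\}^2dy+\int w^2\Big\|\sum_jh_j'(y_j)\Delta_j^\perp\Big\|^2dy=o(\rho^2).$$
The functions $h_j'(y_j)$ are linearly independent, so $\|\Delta_j^\perp\|=o(\rho)$.

The measure $w^2dy$ is a product measure, so the additive functions form a closed subspace of $L^2(w^2dy)$. By Lemma 1(b), the functions $h_j'(y_j)y_k$, $j\ne k$, are linearly independent modulo this subspace. Hence $\Gamma_{jk}=o(\rho)$ for $j\ne k$. The identity $\alpha_j'\Delta_j=-\|\Delta_j\|^2/2$ gives the same for $\Gamma_{jj}$.

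Thus $\|\Delta_j\|=o(\rho)$ and $\int w^2\{\sum_j\eta_j(y_j)\}^2dy=o(\rho^2)$. Because the $\eta_j$ have equal means under the product measure, this integral is at least $c\sum_j\|\chi\eta_j\|_2^2$. We conclude that $\rho=o(\rho)$, which is impossible. This proves (a).

**Lower bound.** We work on $\mathcal E$, where an edge of color $j$ satisfies $|a_j'(\mathbf x-\tilde{\mathbf x})|\le C\delta$. A bounded number $k$ of linearly independent differences of support points has Gram determinant at least $c$. This follows from the Cauchy–Binet formula, since the minors take only finitely many values. The probability that all $k$ satisfy the preceding inequality is therefore at most $(C\delta\sqrt p)^k$. These bounds multiply over the colors.

In particular, some point has neighbors of all colors with probability at most $N(CN\delta\sqrt p)^M$. This tends to zero for $\delta=N^{-1-1/M-\gamma}$ with any $\gamma>0$. Lemma 2(i) gives the first claim.

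For the second, let $\delta=N^{-1-\gamma}$. Consider a list $\mathcal T$ of $k$ distinct support points, with $k$ bounded, together with a connected colored graph on it. Let $d$ be its affine dimension. Let $V_j$ be the span of the differences along edges of color $j$, and put $d_*=\sum_j\dim V_j$. Connectedness gives $d_*\ge d$.

Let $W\subset\mathbf R^k$ be the space of restrictions of affine functions to $\mathcal T$. It has dimension $d+1$ and is spanned by the constant vector and the $p$ coordinate vectors, which lie in $S^k$. There are thus boundedly many choices of $W$ and the graph, and these determine $d$ and $d_*$. For each choice there are at most $|W\cap S^k|^p$ lists. The probability that one of them has all the prescribed edges is at most
$$|W\cap S^k|^p(C\delta\sqrt p)^{d_*},\qquad\text{where }|W\cap S^k|\le q^{d+1}\text{ by (F2)}.\tag{4.9}$$

Fix an integer $d_0>1/\gamma$. A connected set of dimension at least $d_0$ contains a connected subset of dimension exactly $d_0$, which has at most $q^{d_0}$ points. By (4.9), such a set exists with probability at most $Cp^{d_0/2}N^{1-\gamma d_0}\to0$. So with probability tending to one, all components have at most $q^{d_0}$ points.

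Each component of a core is a core, so it remains to exclude connected cores $\mathcal T$ of bounded size. If $d_*\ge d+1$, then (4.9) tends to zero. Suppose that $d_*=d$, so that the sum of the $V_j$ is direct. We show that $|W\cap S^k|\le q^d$, which again makes (4.9) tend to zero.

Let $k_0=\lceil q^2\log q\rceil$ and fix $\mathbf x_0\in\mathcal T$. For $l\le k_0$, let $\mathbf x_l$ be a neighbor of $\mathbf x_0$ of color $3l$. Let $\mathcal T_l$ be the component of $\mathbf x_l$ in $\mathcal T$ for the two colors $3l-2$ and $3l-1$.

The set $\mathcal T_l$ is affinely dependent. Otherwise, since each of its points has neighbors of both colors, the edges of each color would span a space of dimension at least $|\mathcal T_l|/2$. These two spaces are independent, whereas $\mathcal T_l$ has dimension $|\mathcal T_l|-1$.

Choose an affine basis in each $\mathcal T_l$. Because the sum of the $V_j$ is direct, the union of these bases is affinely independent. Extend it to an affine basis of $\mathcal T$, and give the basis points independent uniform values in $S$. This defines a random element of $W$.

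Each $\mathcal T_l$ contains a further point, which is an affine combination of its basis with at least two nonzero coefficients. As the two corresponding values vary, the value at this point takes at least $2q-1>q$ different values. It therefore lies in $S$ with probability at most $1-q^{-2}$. These $k_0$ events are independent, so
$$|W\cap S^k|\le q^{d+1}(1-q^{-2})^{k_0}\le q^d.$$
Hence, with probability tending to one, there is no core. Lemma 2(ii), with $\gamma$ small, completes the proof. ∎

### 4.4. Proof of Theorem 3

A given point $\mathbf x$ has a neighbor of color $j$ with probability at most $\sum_{\tilde{\mathbf x}\ne\mathbf x}C\delta/\|\mathbf x-\tilde{\mathbf x}\|\le CN\delta$. The lower bound follows from Lemma 2(i), as in Section 4.3.

For the upper bound, let $\Omega=N^{1/2-\epsilon/(2s)}$. Let $\mu$ give each support point the volume of its Voronoi cell in $Q$.

*Step 1: an analogue of Lemma 4.* Consider the functions $F(\mathbf x)=\psi_0(\mathbf x)+\sum_j\psi_j(\mathbf x)v_j(\alpha_j'\mathbf x)$, where the $\psi_j$ range over a compact subset of $C_0(\mathbf R^p)$ and the $v_j$ are $\Omega$-band-limited with $\|v_j\|_2\le C$. We claim that
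$$\sup_F\Big|\int F^2d\mu-\int_QF^2d\mathbf x\Big|\to0\quad\text{in probability}.\tag{4.10}$$

We average over directions, as in Kaufman (1968). Let $D$ be the Fourier transform of $\mu-1_Qd\mathbf x$. It is bounded and tends to zero locally uniformly. For $\lambda\ge1$, this signed measure has variation at most $C(\lambda^{-p}+N^{-1})$ on any cube of side $1/\lambda$. Smoothing at this scale and applying Plancherel's theorem gives, uniformly in $\xi$,
$$\int_{\|\theta\|\le4\lambda}|D(\xi+\theta)|^2d\theta\le C(1+\lambda^p/N).$$

Give $u$ Lebesgue measure on $\lambda<|u|\le2\lambda$. Averaged over $\alpha_j$, the image measure of $u\alpha_j$ has density at most $C\lambda^{1-p}$. For $k\ne j$ and $|w|\le2\lambda$, the corresponding measure of $u\alpha_j+w\alpha_k$ then has density at most $C\lambda^{2-p}$. Over these ranges of $u$ and $w$, with $\mathbb E$ denoting expectation over the indices,
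$$\mathbb E\iint|D(\xi+u\alpha_j+w\alpha_k)|^2du\,dw+\mathbb E\Big(\int|D(\xi+u\alpha_j)|\,du\Big)^2\le C\left(\lambda^{2-p}+\lambda^2/N\right).$$

Sum the square roots of these bounds over dyadic $\lambda$ between a large constant and $2\Omega$, and use $D\to0$ at lower frequencies. Since $p\ge3$ and $\Omega^2/N\to0$, the Hilbert–Schmidt norms of the cross kernels and the $L^1$ norms along the lines tend to zero in mean, uniformly for bounded $\xi$. So do the $L^2$ norms along the lines, because $D$ is bounded. Step 1 of the proof of Lemma 4 now gives (4.10).

*Step 2: localization.* Take a ball of center $\mathbf x_0$ and radius $3r$ inside $Q$. Let $\chi_0$ be smooth, nonnegative, and positive exactly on the concentric open ball of radius $2r$. Let $\chi_j$ be translates of one smooth nonnegative function, positive exactly on $J_j=\{t:|t-\alpha_j'\mathbf x_0|<r\}$. Put
$$w(\mathbf x)=\chi_0(\mathbf x)\prod_{l=1}^M\chi_l(\alpha_l'\mathbf x),\qquad\psi_j(\mathbf x)=\chi_0(\mathbf x)\prod_{1\le l\le M,\ l\ne j}\chi_l(\alpha_l'\mathbf x).$$
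As $A$ varies, these weights lie in one compact subset of $C_0$. So do all the functions $w\sum_jg_j'(\alpha_j'\mathbf x)\Delta_j'\mathbf x$ with $g_j\in\mathcal H$ and $\|\Delta_j\|\le1$.

Every subsequence has a further subsequence on which (4.10) holds almost surely. Fix an $A$ for which it holds and no two indices are parallel. It suffices to show that $R=O(\Omega^{-s})$ along this subsequence.

The set $Q_0=\{w>0\}$ is open and convex, with $\alpha_j'Q_0=J_j$. The integral of $\psi_j^2$ over the hyperplane $\alpha_j'\mathbf x=t$ is continuous and positive on the closure of $J_j$. Hence $\|\psi_j\,u(\alpha_j'\cdot)\|_2\asymp\|u\|_2$ for $u\in L^2(J_j)$. For $j\ne k$, the inner product of two such functions is a compact bilinear form, since its kernel is bounded and has compact support.

*Step 3: conclusion.* Suppose that there are competitors equal to $f$ on $\mathcal X$ with $\Omega^{-s}=o\{d(A,B)\}$. As in Section 4.2, we may assume that $\Delta_j\to0$ and that (4.7) holds with $\tilde h=h$.

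Let $\mathcal P$ be the space of tuples of polynomials of degree less than $M$ with $\sum_jP_j(\alpha_j'\mathbf x)\equiv0$. Let $(\eta_j)$ be the tuple $(g_j-h_j)$ minus its orthogonal projection onto $\mathcal P$ in $\bigoplus_jL^2(\chi_j^2dt)$. Put $\rho=\sum_j(\|\Delta_j\|+\|\chi_j\eta_j\|_2)$. By (4.7), (F1) and (4.10),
$$\int w^2\Big[\sum_j\{\eta_j(\alpha_j'\mathbf x)+(g_j^\infty)'(\alpha_j'\mathbf x)\Delta_j'\mathbf x\}\Big]^2d\mathbf x=o(\rho^2).\tag{4.11}$$

Along a subsequence, $\Delta_j/\rho\to\Delta_j^*\perp\alpha_j$, and $\chi_j\eta_j/\rho$ converges weakly in $L^2$ to some $\chi_j\eta_j^*$. The expression in brackets, formed with $\eta_j^*$ and $\Delta_j^*$, vanishes on $Q_0$. Lemma 1(b) gives $\Delta_j^*=0$. Differentiation then shows that $(\eta_j^*)\in\mathcal P$, and orthogonality forces $\eta_j^*=0$.

By compactness, the cross terms in (4.11) are now $o(\rho^2)$. Hence $\|\chi_j\eta_j\|_2=o(\rho)$ for every $j$, and $\rho=o(\rho)$. This is impossible. ∎

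### 4.5. Proof of Theorem 4

Work on the event that (2.2) holds. Changing the indices by at most $t$, with the ridge functions held fixed in $\mathcal H$, changes the regression function by at most $Ct$ in $\|\cdot\|_{\mathcal X}$. For the factorial design this uses the sub-Gaussianity of $X$.

Choose a reference candidate whose matrix is within $t$ of $A$ and whose ball contains $h$. For small $\lambda$ this ball lies in $\mathcal U$. The function $f$ is within $Ct$ of the reference set.

Let $\Delta=t+N^{-s+\epsilon}$, and consider a candidate with matrix $B$ such that $d(A,B)\ge C_1\Delta$, where $C_1$ is a large integer. By (2.2), the distance $D$ between its set and the reference set is at least $c\,d(A,B)$. If $C_1$ is large enough, $f$ is within $D/4$ of the reference set.

Since $E\{y^2\phi(\mathbf x)^2\}\le\bar\sigma^2$, Chebyshev's inequality shows that each block mean errs by $D/4$ or more with probability at most $1/8$. As $D$ is bounded and $nD^2$ is large, there are at least $cnD^2$ blocks. By Hoeffding's inequality, the reference candidate loses with probability at most $\exp\{-cn\,d(A,B)^2\}$.

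A volume comparison shows that at most $C(2k+3)^{Mp}$ candidates have $d(A,B)\le(k+1)t$. Since $nt^2=p$, the probability that the reference candidate loses to some candidate with $d(A,B)\ge C_1\Delta$ is at most
$$\sum_{k\ge C_1}C(2k+3)^{Mp}e^{-cpk^2}.$$
This tends to zero as $C_1\to\infty$, uniformly in $p$.

Outside that event, the reference candidate has score at most $(C_1+1)\Delta$, and so does the selected candidate. If the two differ, one beats the other, so their matrices are within $(C_1+1)\Delta$. Hence $d(\hat A,A)\le(C_1+2)\Delta$. ∎
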